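# A Short Proof of the Optimality of Budgeted Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Budgeted Rejection Sampling (OBRS) accepts a generated sample with a probability given by a clipped likelihood ratio. Verine et al. (2024) showed that, for a given budget, this rule minimizes every $f$-divergence to the target. Their proof solves a dual program that depends on $f$, and $f$ cancels only at the end. We give a proof of a few lines in which nothing is optimized or differentiated. For any competing rule, we write down one random map that preserves the target and turns the output of the competitor into the output of OBRS. The theorem then follows by data processing. The same argument covers nonsmooth $f$ and continuous data spaces.

## 1 INTRODUCTION

A generative model produces a distribution $\widehat P$ that only approximates its target $P$. Discarding some of its samples can improve the approximation (Azadi et al., 2019), but each discarded sample costs a call to the generator. Verine et al. (2024) determined the best rule when at most $K$ calls are allowed, on average, per accepted sample. Their main theorem says that one should rescale the likelihood ratio and clip it at $1$, whichever $f$-divergence measures the error.

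The optimal rule does not involve $f$, yet their proof works throughout with the derivatives of $f$ and of its conjugate. This suggests the following question.

**Question 1.** *Can OBRS be compared with a competing rule directly, before any divergence is chosen?*

We answer Question 1 with two contributions:

- We prove the optimality theorem (Theorem 1) by constructing a single resampling step that preserves $P$ and converts the competitor into OBRS.
- We settle two points that the original statement leaves implicit: when its constant exists, and when the minimizer is unique (Theorem 2). The proof of Theorem 1 does not use these complements.

**Notation:** The data space $\mathcal X$ is finite unless stated otherwise. Distributions $P,Q,\widehat P$ have densities $p,q,\widehat p$, and a density always has total mass one. Relations between functions are pointwise. As in the original paper, $P\ll\widehat P$. We may therefore remove the points where $\widehat p=0$, and we set $M=\max_x p(x)/\widehat p(x)$.

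## 2 BACKGROUND

### 2.1 $f$-divergences

Let $f:[0,\infty)\to(-\infty,+\infty]$ be convex, lower semi-continuous and finite on $(0,\infty)$, with $f(1)=0$. Its divergence is

$$
\mathcal D_f(P\Vert Q)=\sum_x\varphi\big(p(x),q(x)\big),\qquad \varphi(u,v)=v\,f(u/v),
$$

with the usual conventions $\varphi(u,0)=u\lim_{t\to\infty}f(t)/t$ and $0\cdot\infty=0$.

We use one property, the data processing inequality (Csiszár, 1967). A Markov kernel $W$ sends a density $s$ to $Ws(y)=\sum_xW(y|x)s(x)$. For all $P$, $Q$ and $W$,

$$
\mathcal D_f(WP\Vert WQ)\le \mathcal D_f(P\Vert Q).\tag{1}
$$

For completeness, here is the standard proof. The function $\varphi(u,v)$ is the supremum of $\alpha u+\beta v$ over the affine minorants $t\mapsto\alpha t+\beta$ of $f$. A supremum of sums is at most the sum of the suprema, so

$$
\varphi\big(Wp(y),Wq(y)\big)\le\sum_xW(y|x)\,\varphi\big(p(x),q(x)\big).
$$

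Summing over $y$ gives (1).

### 2.2 Rejection Sampling

Given an acceptance function $a:\mathcal X\to[0,1]$, we draw $x\sim\widehat P$, accept it with probability $a(x)$, and repeat until a sample is accepted. The output distribution $\widetilde P_a$ has density

$$
\widetilde p_a=\frac{\widehat p\,a}{Z},\qquad Z=\mathbb E_{\widehat P}[a],\tag{2}
$$

and the expected number of draws is $1/Z$.

**Proofs for OBRS:** The clipped rule appears in Grover et al. (2018). Verine et al. (2024) derive its optimality from the Karush–Kuhn–Tucker conditions, and compute the multipliers by strong duality and Fenchel conjugation. That derivation inverts $\nabla f$, so nonsmooth cases such as total variation need a further argument. Chen et al. (2026, Theorem A.1) prove the Kullback–Leibler case.

**Related projection results:** Park et al. (2024, Proposition 3.4) show that a two-sided clipping used in private sampling is a projection for every $f$-divergence, on finite and continuous spaces. In resource allocation, Schoot Uiterkamp et al. (2020) obtain minimizers independent of $f$ from a criterion on one-sided derivatives. The shortest earlier route that we know to such results is the standard first-order check. It bounds each term of the objective by a tangent at the candidate, compares the slopes on the clipped and unclipped regions, and treats the zeros of $p$ separately.

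**Comparison through Markov kernels:** Ordering pairs of distributions by kernels is due to Blackwell (1953). On a finite space with $p>0$, the existence of a least element in our setting falls under Veinott's (1971) theory of least $d$-majorized flows. The closest work in strategy is Gour (2026, Theorem 6), who shows that a clipped vector is minimal in a total variation ball for this order and then applies (1). Kernels that regenerate from a fixed distribution are also classical (Nummelin, 1978). Our contribution is to read the required kernel directly off one interpolation identity, equation (5) below. We have not found this argument in earlier work.

## 3 OPTIMALITY BY RESAMPLING

We first state the optimality theorem together with the kernel that explains it. We then turn to existence and uniqueness. The proofs are in Appendix A.

### 3.1 Optimal acceptance function

Fix a budget $K\ge1$. Call $a:\mathcal X\to[0,1]$ *feasible* if $\mathbb E_{\widehat P}[a]\ge 1/K$. The problem posed by Verine et al. (2024) is

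$$
\min_{a\ \text{feasible}}\ \mathcal D_f(P\Vert\widetilde P_a).\tag{3}
$$

**Theorem 1 (Optimal Acceptance Function).** *If $K\le M$, let $c_K\ge1$ be a constant for which*

$$
a_O(x)=\min\left(\frac{c_K}{M}\,\frac{p(x)}{\widehat p(x)},\ 1\right)
$$

*has acceptance rate $1/K$. If $K>M$, take $c_K=1$. Then for every feasible $a$ there is a Markov kernel $W$ such that*

$$
WP=P\qquad\text{and}\qquad W\widetilde P_a=\widetilde P_{a_O}.
$$

*Consequently, $a_O$ solves (3) for every $f$.*

The last sentence is the theorem of Verine et al. (2024). The idea of the proof is that, at every point, the OBRS density lies between the competitor's density and a fixed multiple $\lambda p$ of the target. Its relative position $\theta(x)\in[0,1]$ on that segment serves as the probability of resampling $x$.

We add three remarks.

- The construction of $W$ does not mention $f$. It needs no multipliers, tangents, sorting of likelihood ratios or separate treatment of the zeros of $p$. Convexity enters only through (1), so the conclusion holds for any criterion that satisfies (1).
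- The construction does not use finiteness either. On any measurable space, it applies to $a_O=\min(\kappa p/\widehat p,1)$ whenever this rule has acceptance rate $1/K$, even if $M=\infty$. One takes $\lambda=K\kappa$ and reads sums as integrals. Inequality (1) holds for all probability measures and Markov kernels (Polyanskiy and Wu, 2025, Chapter 7).
- If $\ell\le q\le u$, then $\max(\ell,\min(\lambda p,u))$ also lies between $q$ and $\lambda p$. Whenever it is a density, the same proof applies. This covers the two-sided clipping of Park et al. (2024).

Table 1 shows the kernel on three points. It keeps $x_1$ with probability $1/2$, and in all other cases it redraws uniformly. Under $P$, it keeps mass $0.25$ at $x_1$ and spreads $0.75$ evenly, which gives back $P$. Under the competitor, it keeps $0.1$ and spreads $0.9$, which gives the OBRS output.

| | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|
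| Target $p$ | 0.5 | 0.25 | 0.25 |
| Competitor $\widehat p$ (no rejection) | 0.2 | 0.4 | 0.4 |
| OBRS output | 0.4 | 0.3 | 0.3 |
| $\lambda p$ | 0.6 | 0.3 | 0.3 |
| Resampling probability $\theta$ | 0.5 | 1 | 1 |

*Table 1: An example with $K=2$, $M=2.5$, $c_K=1.5$ and $\lambda=1.2$.*

### 3.2 Existence and uniqueness

The original statement presupposes that $c_K$ exists. This fails when the generator puts too much mass outside the support of $P$. The next result covers those budgets too, and says when $a_O$ is the only solution.

**Theorem 2 (Existence and Uniqueness).** *Let $S=\{p>0\}$, $\rho=\widehat P(S)$ and $1\le K\le M$.*

1. *The constant $c_K$ exists if and only if $K\rho\ge1$. In particular, it exists if $p>0$ everywhere.*
2. *If $K\rho<1$, the function equal to $1$ on $S$ and to $(1/K-\rho)/(1-\rho)$ elsewhere solves (3) for every $f$.*
3. *If $K\rho\ge1$ and $f$ is strictly convex on $(0,\infty)$, then $a_O$ is the only solution of (3).*

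Uniqueness can fail without these hypotheses. In Table 1, the attainable output $(0.4,0.25,0.35)$ is as close to $P$ in total variation as the OBRS output. For $K>M$, every $t\,a_O$ with $M/K\le t\le1$ is feasible and produces $P$ exactly.

## 4 CONCLUSION AND FUTURE WORKS

One rule minimizes all $f$-divergences because its output can be obtained from that of any competitor by a random step that preserves the target. Like the original theorem, our argument assumes that the likelihood ratio is known exactly. In practice it is estimated by a discriminator. It would be useful to know whether a kernel that nearly preserves $P$ yields guarantees in that setting.

# Supplementary Materials

## A Proofs for Section 3

### A.1 Proof for Theorem 1

The function $a_O$ is feasible, since its acceptance rate is $1/\min(K,M)$. Let $a$ be feasible, and write $q=\widetilde p_a$ and $q_O=\widetilde p_{a_O}$. By (2),

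$$
q\le K\widehat p\qquad\text{and}\qquad q_O=\min(\lambda p,\,K\widehat p),\tag{4}
$$

where $\lambda=Kc_K/M$ if $K\le M$, and $\lambda=1$ if $K>M$.

Hence $\min(\lambda p,q)\le q_O\le\lambda p$, so $q_O$ lies between $q$ and $\lambda p$ at every point. That is,

$$
q_O=(1-\theta)\,q+\theta\,\lambda p,\tag{5}
$$

where $\theta=(q_O-q)/(\lambda p-q)$ takes values in $[0,1]$, with $0/0=0$.

Write $\theta p=m\nu$, with $m\ge0$ a constant and $\nu$ a density (any density if $m=0$). Let $W$ be the following kernel:

> Keep $x$ with probability $1-\theta(x)$. Otherwise, replace it with a fresh draw from $\nu$.

This kernel sends a density $s$ to $(1-\theta)s+c\nu$, where $c$ is the unique constant that makes the total mass one. The densities

$$
p=(1-\theta)p+m\nu\qquad\text{and}\qquad q_O=(1-\theta)q+\lambda m\nu
$$

have exactly this form, so $Wp=p$ and $Wq=q_O$. By (1),

$$
\mathcal D_f(P\Vert\widetilde P_{a_O})=\mathcal D_f(WP\Vert W\widetilde P_a)\le\mathcal D_f(P\Vert\widetilde P_a).\qquad\blacksquare
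$$

### A.2 Proof for Theorem 2

**Part 1.** The clipped rule with constant $c$ has acceptance rate $\sum_x\min\big(c\,p(x)/M,\ \widehat p(x)\big)$. This rate is continuous and nondecreasing in $c$. It equals $1/M$ at $c=1$, and it equals $\rho$ for all large $c$. Its range over $c\ge1$ is therefore $[1/M,\rho]$, which contains $1/K$ if and only if $K\rho\ge1$.

**Part 2.** Since $\rho<1/K\le1$, the stated function takes values in $[0,1]$. Its acceptance rate is $1/K$, so its output density $q_*$ equals $K\widehat p$ on $S$.

Let $q\le K\widehat p$ be the output density of a feasible rule. Set $\theta=0$ on $S$ and $\theta=1$ elsewhere. Then $q_*-(1-\theta)q$ is nonnegative, so it equals $m\nu$ for some constant $m\ge0$ and some density $\nu$. Also $p=(1-\theta)p$. The kernel of Appendix A.1 built from this $\theta$ and $\nu$ thus fixes $p$ and sends $q$ to $q_*$. Inequality (1) gives the claim.

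**Part 3.** The optimal value is finite, because $p$ and $q_O$ have the same support. Let $a$ be any solution, with output density $q$ and acceptance rate $Z$.

The midpoint $\bar q=(q+q_O)/2$ is the output of the feasible function $\bar q/(K\widehat p)$, so it cannot improve on $q_O$. The convexity inequality

$$
\varphi(p,\bar q)\le\tfrac12\varphi(p,q)+\tfrac12\varphi(p,q_O)
$$

must therefore be an equality at every $x$. It follows that $v\mapsto\varphi(p(x),v)$ is affine between $q(x)$ and $q_O(x)$.

Suppose that $q(x)\ne q_O(x)$ for some $x\in S$. Then $vf(p(x)/v)=Av+B$ on an open interval, for some constants $A$ and $B$. Hence $f(t)=A+Bt/p(x)$ on an open interval, contradicting strict convexity. So $q=q_O$ on $S$. Since $S$ carries all the mass of $q_O$, we have $q=q_O$ everywhere.

By (2), this gives $a=KZ\,a_O$, with $KZ\ge1$. At a point where $p/\widehat p=M$ we have $a_O=1$, so $a\le1$ forces $KZ\le1$. Thus $a=a_O$. $\blacksquare$
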